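# The James–Stein constant for normal precision matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far the unbiased estimator of $k$ normal precision matrices can be shrunk or enlarged, and how large an improvement of James–Stein form is possible under quadratic loss. Both questions are governed by one constant $K$, which plays the role that $d-2$ plays for a $d$-variate normal mean. We construct an estimator whose risk reduction is exactly $K^2E[\|S\|^{-2}]$, where $S$ is the collection of Wishart matrices. A closed-form variant has more than four times the reduction of the known James–Stein type correction to the unbiased estimator. The constant $K$ is optimal under the differential condition of Tsukuma and Kubokawa (2006). Among all estimators it is optimal up to an explicit factor, which tends to one when the dimensions are small relative to the degrees of freedom. For one $p\times p$ matrix we prove that
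$$K=2p^2+\frac4{\pi^2}\,p\log p+O(p).$$
This also gives two terms of the exponent for a real symmetric matrix Brownian motion to stay positive definite.

*Key words and phrases:* Decision theory, Dyson Brownian motion, Hardy inequality, James–Stein estimator, simultaneous estimation, superharmonic function, Wishart distribution.

## 1 Introduction

Improvements on the unbiased estimator of a normal precision matrix go back to Efron and Morris (1976) and Haff (1979), and further ones were given by Dey (1987) and Tsukuma and Konno (2006). For several scalar precisions, see Berger (1980), Das Gupta (1986) and Tsukuma and Kubokawa (2007). Tsukuma and Kubokawa (2006), hereafter TK, obtained a $k$-sample analogue of the superharmonic condition of Stein (1981). They observed that the unbiased estimator can be improved both by shrinking it and by enlarging it, and that the two operations reinforce each other. Our purpose is to find out how far this reinforcement can go.

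Let $S_1,\dots,S_k$ be independent, with
$$S_i\sim\mathcal W_{p_i}(\Sigma_i,n_i),\qquad n_i>p_i+3.\tag{1.1}$$
For $k$-tuples of symmetric matrices write $A\circ B=\sum_i\operatorname{tr}A_iB_i$ and $\|A\|^2=A\circ A$. These tuples form a Euclidean space of dimension $p_0=\sum_ip_i(p_i+1)/2$. An estimator $\delta$ of $\Sigma^{-1}=(\Sigma_1^{-1},\dots,\Sigma_k^{-1})$ takes values in this space and has risk $R(\delta)=E\|\delta-\Sigma^{-1}\|^2$. The unbiased estimator has components $\delta^{UB}_i=(n_i-p_i-1)S_i^{-1}$.

Let $\mathcal D=(\mathcal D_1,\dots,\mathcal D_k)$, where $\mathcal D_i$ has entries $\frac12(1+\delta_{ab})\partial/\partial s_{i\cdot ab}$. TK showed that
$$\delta^f=\delta^{UB}-4\mathcal D\log f(S)\tag{1.2}$$
dominates $\delta^{UB}$ if $\mathcal D\circ\mathcal Df<0$. For $p_0\ge3$, the best choice among the powers $f=\|S\|^{-\beta}$ gives the James–Stein type estimator
$$\delta^{JS}=\delta^{UB}+\frac{2p_0-4}{\|S\|^2}S,\qquad R(\delta^{JS})=R(\delta^{UB})-(2p_0-4)^2E[\|S\|^{-2}].\tag{1.3}$$

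To measure shrinkage and enlargement on one scale, call
$$\tau(\delta)=S\circ\delta=\sum_{i=1}^k\operatorname{tr}S_i\delta_i$$
the *size* of $\delta$, and put $\tau_0=\sum_in_ip_i-4$. The size of $\delta^f$ is constant when $f$ is homogeneous. We ask two questions.

(i) Which sizes are compatible with the condition of TK?

(ii) What is the largest constant that can replace $(2p_0-4)^2$ in (1.3), if any estimator is allowed?

For a normal mean, the corresponding answers are the range $[0,2(d-2)]$ and the constant $(d-2)^2$ of James and Stein (1961).

Let $\alpha_p$ be the degree of the positive homogeneous harmonic function on the cone of $p\times p$ positive definite matrices that vanishes on its boundary (see Section 2). Define
$$K_p=4\alpha_p+p(p+1),\qquad K=\sum_{i=1}^kK_{p_i}-4.\tag{1.4}$$
Section 3 constructs, for every $\tau$, an estimator of size $\tau$ with risk
$$R(\delta^{UB})-\{K^2-(\tau-\tau_0)^2\}E[\|S\|^{-2}],$$
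and also gives a closed-form variant. Section 4 proves a converse for arbitrary estimators, with $K$ multiplied by an explicit factor that tends to one as $\max_ip_i/n_i\to0$. It follows that the homogeneous solutions of $\mathcal D\circ\mathcal Df\le0$ yield exactly the sizes in $[\tau_0-K,\tau_0+K]$. Section 5 contains the main result: for every $p$,
$$2p\le K_p-2p^2-\frac4{\pi^2}\,p\log p\le7p.\tag{1.5}$$
For comparison, when $k=1$ the combined estimators in Corollary 6.3 of TK reach sizes only within $p^2+5p-4$ of $\tau_0$. For large $p$ this is about half of the available range.

The relation between harmonic functions and Hardy's inequality in a general cone is known; see Example 1.4 of Devyver, Pinchover and Psaradakis (2017). It expresses the best constant through a Dirichlet eigenvalue, and (1.5) evaluates that eigenvalue for the positive definite cone. The closest earlier result concerns *complex Hermitian* matrices, for which the problem reduces to non-intersecting Brownian motions and the degree is exactly $p(p+1)/2$. See Grabiner (1999) and Gautié, Le Doussal, Majumdar and Schehr (2019, equation (14)). That reduction is unavailable for real matrices, and we know of no earlier evaluation of $\alpha_p$ for large $p$. The logarithmic term has no counterpart in the Hermitian case.

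## 2 A risk identity on the cone

Let $\mathcal C_p$ be the cone of $p\times p$ positive definite matrices, and let $\mathcal C=\mathcal C_{p_1}\times\dots\times\mathcal C_{p_k}$. The coordinates $s_{i\cdot aa}$ and $\sqrt2s_{i\cdot ab}$, $a<b$, are orthonormal. In these coordinates $\mathcal D$ is the gradient and $\Delta=\mathcal D\circ\mathcal D$ is the Laplacian. A function is called *invariant* if it is unchanged by separate orthogonal conjugations of the $S_i$. Unmarked integrals are Lebesgue integrals over the cone.

Recall that a function which is continuous on $\overline{\mathcal C}$, vanishes on the boundary, and is square integrable together with its gradient belongs to the Sobolev space $H_0^1(\mathcal C)$. We use the following standard ground state identity.

**Lemma 2.1** *Let $f$ be positive and $C^2$ on $\mathcal C$. For Lipschitz $u$ with compact support in $\mathcal C$,*
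$$\int\|\mathcal Du-u\mathcal D\log f\|^2-\int\frac{\Delta f}fu^2=\int\|\mathcal Du\|^2.\tag{2.1}$$
*If $\Delta f\le0$, then (2.1) holds for all $u\in H_0^1(\mathcal C)$.*

**Proof.** Expand the square, integrate $\mathcal D(u^2)\circ\mathcal D\log f$ by parts, and use $\Delta\log f+\|\mathcal D\log f\|^2=\Delta f/f$. This gives (2.1).

Now let $\Delta f\le0$, and take $u_j\in C_c^\infty(\mathcal C)$ converging to $u$ in $H^1$. Applied to $u_j-u_l$, (2.1) shows that $\mathcal Du_j-u_j\mathcal D\log f$ and $(-\Delta f/f)^{1/2}u_j$ are Cauchy sequences in $L^2$. Hence (2.1) passes to the limit. ■

Consequently, the risk formula in Theorem 2.1 of TK needs no integrability assumption when $\Delta f\le0$.

**Lemma 2.2** *If $f$ is positive and $C^2$ with $\Delta f\le0$, then $R(\delta^f)=R(\delta^{UB})+16E[\Delta f/f]$.*

**Proof.** Let $u$ be the square root of the density of $S$. Then $4\mathcal Du=u(\delta^{UB}-\Sigma^{-1})$. By (1.1), $u$ vanishes on the boundary and $R(\delta^{UB})<\infty$, so $u\in H_0^1(\mathcal C)$. Multiply (2.1) by 16. ■

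We now define $\alpha_p$ precisely. For $p\ge2$, the intersection of $\mathcal C_p$ with the unit sphere is a connected Lipschitz domain. Let $\sigma_p$ be its first Dirichlet eigenvalue and $\phi_p>0$ the eigenfunction. Define $\alpha_p>0$ and $h_p$ by
$$\alpha_p\{\alpha_p+p(p+1)/2-2\}=\sigma_p,\qquad h_p(A)=\|A\|^{\alpha_p}\phi_p(A/\|A\|).$$
For $p=1$ put $\alpha_1=1$ and $h_1(s)=s$.

The function $h_p$ is positive and harmonic in $\mathcal C_p$ and tends to zero on the boundary. Its gradient is square integrable on bounded sets. It is invariant because the first eigenvalue is simple. We write $h(S)=\prod_ih_{p_i}(S_i)$, which is harmonic in $\mathcal C$.

## 3 Improved estimators of James–Stein type

### 3.1 Two estimators

For a constant $c$, let
$$\delta^{H,c}=\delta^{UB}-4\mathcal D\log h(S)+\frac c{\|S\|^2}S.$$

**Theorem 3.1** *The estimator $\delta^{H,c}$ has size $\tau_0-K+c$, and*
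$$R(\delta^{H,c})=R(\delta^{UB})-c(2K-c)E[\|S\|^{-2}].$$
*It dominates $\delta^{UB}$ if and only if $0<c<2K$. The best choice is $c=K$.*

The function $h$ is not explicit in general, so we also give a substitute. Let $\ell_{i1},\dots,\ell_{ip_i}$ be the eigenvalues of $S_i$, and define
$$\delta_i^{G,c}=(n_i-p_i-4)S_i^{-1}-2\sum_{b=1}^{p_i}(S_i+\ell_{ib}I_{p_i})^{-1}+\frac c{\|S\|^2}S_i,\qquad K^0=\sum_{i=1}^k(2p_i^2+4p_i)-4.$$

**Theorem 3.2** *The estimator $\delta^{G,c}$ has size $\tau_0-K^0+c$, and*
$$R(\delta^{G,c})=R(\delta^{UB})-c(2K^0-c)E[\|S\|^{-2}]-8E\Big[\sum_{i=1}^k\sum_{a<b}\frac1{(\ell_{ia}+\ell_{ib})^2}\Big].$$

Since $K^0>2(2p_0-4)$, we obtain the following comparison with (1.3).

**Corollary 3.1** *Let $p_0\ge3$. At every $\Sigma$, the risk reduction of $\delta^{G,K^0}$ over $\delta^{UB}$ is more than four times that of $\delta^{JS}$.*

**Remark 3.1** The eigenvalues of $\delta_i^{G,c}$ are
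$$\frac{n_i-p_i-5}{\ell_{ia}}-2\sum_{b\ne a}\frac1{\ell_{ia}+\ell_{ib}}+\frac{c\,\ell_{ia}}{\|S\|^2}.$$
They are positive if $c>0$ and $n_i\ge3p_i+3$. When all $p_i=1$, our two estimators coincide with the endpoint $\gamma=1$ of the family in Corollary 6.3 of TK, and $K=6k-4$. Thus the constructions are new only when some $p_i\ge2$. ■

### 3.2 Proofs

For $A\in\mathcal C_p$ with eigenvalues $\ell_1,\dots,\ell_p$, let
$$g_p(A)=\prod_a\ell_a\prod_{a<b}(\ell_a+\ell_b)^{1/2},\qquad P=\sum_{a<b}(\ell_a+\ell_b)^{-2}.$$
The function $g_p$ has degree $p(p+3)/4$. It is smooth because $g_p^2$ is a polynomial in $A$ that is positive on $\mathcal C_p$. Its form is suggested by the Calogero ground states for root systems of type B; see Olshanetsky and Perelomov (1983).

**Lemma 3.1** $\Delta g_p=-\frac12Pg_p$.

**Proof.** By continuity we may assume that the eigenvalues are distinct. Write $\partial_a=\partial/\partial\ell_a$ and $w_a=\partial_a\log g_p$. The Laplacian in eigenvalue coordinates gives
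$$\frac{\Delta g_p}{g_p}=\sum_aw_a^2+\sum_a\partial_aw_a+\sum_{a<b}\frac{w_a-w_b}{\ell_a-\ell_b},\qquad w_a=\frac1{\ell_a}+\frac12\sum_{b\ne a}\frac1{\ell_a+\ell_b}.$$
Put
$$T=\sum_a\ell_a^{-2},\qquad X=\sum_{a<b}\frac1{\ell_a\ell_b},\qquad U=\sum_{a<b}\sum_{j\ne a,b}\frac1{(\ell_a+\ell_j)(\ell_b+\ell_j)}.$$
The three sums in the Laplacian equal $T+X+(P+U)/2$, $-T-P$ and $-X-U/2$, respectively. Their total is $-P/2$. ■

**Lemma 3.2** *We have $E[\|S\|^{-2}]<\infty$ and $E[\|S\|^{-2}\,S\circ\Sigma^{-1}]=\tau_0E[\|S\|^{-2}]$.*

**Proof.** Finiteness follows from $\|S\|^{-2}\le\operatorname{tr}S_1^{-2}$ and (1.1). Differentiate the identity $E_{t\Sigma}[\|S\|^{-2}]=t^{-2}E_\Sigma[\|S\|^{-2}]$ at $t=1$. The score for $t$ is $(S\circ\Sigma^{-1}-\sum_in_ip_i)/2$, which gives the assertion. ■

**Proof of Theorems 3.1 and 3.2.** Let $g$ be either $h$ or $\prod_ig_{p_i}(S_i)$, and let $a$ be its degree. Put $\kappa=4a+2p_0-4$. This equals $K$ in the first case and $K^0$ in the second. The estimator in question is $\delta^g+cS/\|S\|^2$.

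By Euler's identity, $\delta^g$ has size $\tau_0-\kappa$. Expanding the square and using Lemma 3.2 gives
$$R(\delta^g+cS/\|S\|^2)=R(\delta^g)+(c^2-2c\kappa)E[\|S\|^{-2}].$$
Finally, $R(\delta^g)$ is given by Lemma 2.2, together with $\Delta h=0$ or Lemma 3.1. ■

Note also that $\delta^{H,c}=\delta^{f_c}$ for $f_c=h\|S\|^{-c/4}$. The product rule and Euler's identity give
$$16\,\Delta f_c/f_c=-c(2K-c)\|S\|^{-2}.\tag{3.1}$$

## 4 A bound for arbitrary estimators

In this section the estimator need not be smooth, equivariant or of the form (1.2). Define $\theta>0$ by
$$\theta^2=\max_i\frac{n_i(n_i-1)(n_i+p_i+1)}{(n_i-p_i)(n_i-p_i-1)(n_i-p_i-3)}.$$
Then $\theta=1+O(\max_ip_i/n_i)$ as $\max_ip_i/n_i\to0$.

**Theorem 4.1** *Suppose that $C\ge0$ and*
$$R(\delta)\le R(\delta^{UB})-C\,E[\|S\|^{-2}]\quad\text{for all }\Sigma.\tag{4.1}$$
*Then $C\le\theta^2K^2$. Suppose in addition that, for some $\rho>0$, either $\tau(\delta)\ge\tau_0+\rho$ for all $S$ or $\tau(\delta)\le\tau_0-\rho$ for all $S$. Then*
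$$C+\rho^2\le\theta^2K^2.$$

The proof expresses a Bayes risk through Fisher information, as Brown (1971) and Bickel (1981) did for a normal mean. We bound this information by interchanging the parameter and the Wishart noise.

**Proof.** For the first assertion set $\rho=0$. Let $u\ge0$ be an invariant Lipschitz function with compact support in $\mathcal C$ and $\int u^2=1$, and let $Y$ have density $u^2$. Use the prior
$$\Sigma_i=Y_i/b_i,\qquad b_i=\{n_i(n_i+p_i+1)\}^{1/2}.$$
Let $m$ be the marginal density of $S$ and $\delta^\pi$ the posterior mean of $\Sigma^{-1}$. Differentiation under the integral gives $\delta^\pi=\delta^{UB}-2\mathcal D\log m$. In this proof, expectations include the prior.

Both $\delta^{UB}$ and $\delta$ have finite Bayes risk. Averaging (4.1) and subtracting the Bayes risk of $\delta^\pi$ yields
$$E\|\delta-\delta^\pi\|^2+C\,E[\|S\|^{-2}]\le4E\|\mathcal D\log m\|^2.$$
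By Lemma 3.2,
$$E[(\delta-\delta^\pi)\circ S/\|S\|^2]=E[(\tau(\delta)-\tau_0)\|S\|^{-2}].$$
The Cauchy–Schwarz inequality therefore gives $E\|\delta-\delta^\pi\|^2\ge\rho^2E[\|S\|^{-2}]$. Hence
$$(C+\rho^2)E[\|S\|^{-2}]\le4E\|\mathcal D\log m\|^2.\tag{4.2}$$

Both sides of (4.2) depend only on the marginal law of $S$. Let $V_i\sim\mathcal W_{p_i}(I/b_i,n_i)$ be independent of each other and of $Y$. The usual Wishart moment formulas give
$$E[V_i^2]=I,\qquad E[V_i^{-2}]\le\theta^2I.$$
The marginal law of $S$ is that of $(Y_i^{1/2}V_iY_i^{1/2})_i$. The tuple $(V_i^{1/2}Y_iV_i^{1/2})_i$ has the same eigenvalues in each block, and both tuples have invariant laws. Their laws are therefore equal, and we may take $S_i=V_i^{1/2}Y_iV_i^{1/2}$.

For symmetric matrices, $\operatorname{tr}(AB)^2\le\operatorname{tr}A^2B^2$. Thus $E[\|S\|^2\mid Y]\le\|Y\|^2$, and Jensen's inequality gives
$$E[\|S\|^{-2}]\ge\int u^2\|S\|^{-2}.\tag{4.3}$$

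Given $V$, the logarithmic gradient of the conditional density of $S$ has components
$$Z_i=V_i^{-1/2}J_iV_i^{-1/2},\qquad J=2\mathcal Du(Y)/u(Y).$$
Integration by parts against test functions shows that $\mathcal D\log m=E[Z\mid S]$. Since $\operatorname{tr}Z_i^2\le\operatorname{tr}V_i^{-2}J_i^2$, we obtain
$$E\|\mathcal D\log m\|^2\le E\|Z\|^2\le4\theta^2\int\|\mathcal Du\|^2.\tag{4.4}$$
Combining (4.2)–(4.4) gives
$$C+\rho^2\le\theta^2\,\frac{16\int\|\mathcal Du\|^2}{\int u^2\|S\|^{-2}},\tag{4.5}$$
where the normalization of $u$ no longer matters.

Take a nonzero, nonnegative $\zeta\in C_c^\infty(\mathbb R)$, and let $u=f_K\,\zeta(\varepsilon\log\|S\|)$. This function belongs to $H_0^1(\mathcal C)$. It satisfies (4.5), as we see by applying (4.5) to $(u-t)_+$ and letting $t\downarrow0$.

The degree of $f_K$ is $1-p_0/2$. In polar coordinates with $r=\|S\|$, the measure $f_K^2\|S\|^{-2}dS$ is therefore the product of $dr/r$ and a finite measure on the sphere. By (2.1) and (3.1), the fraction in (4.5) equals
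$$K^2+16\varepsilon^2\int_{\mathbb R}(\zeta')^2\Big/\int_{\mathbb R}\zeta^2.$$
Letting $\varepsilon\to0$ completes the proof. ■

We can now answer the questions of Section 1.

**Corollary 4.1** (1) *There is a positive homogeneous $C^2$ function $f$ with $\mathcal D\circ\mathcal Df\le0$ and $\tau(\delta^f)=\tau$ if and only if $|\tau-\tau_0|\le K$. The differential inequality can be made strict if $|\tau-\tau_0|<K$.*

(2) *The largest $C$ for which $16\,\mathcal D\circ\mathcal Df\le-C\|S\|^{-2}f$ has a positive $C^2$ solution is $K^2$.*

(3) *Let $C^*$ be the supremum of the constants $C$ for which some estimator satisfies (4.1). Then $K^2\le C^*\le\theta^2K^2$.*

**Proof.** All the existence statements follow from Theorem 3.1 and (3.1). The upper bound in (3) is Theorem 4.1.

For the converses in (1) and (2), note that neither the differential inequalities nor
$$\tau(\delta^f)-\tau_0=4-2p_0-4S\circ\mathcal D\log f$$
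depend on the $n_i$. By Lemma 2.2, we may apply Theorem 4.1 with $f$ fixed and let all $n_i\to\infty$. Then $\theta\to1$. ■

**Remark 4.1** The constant $C^*$ measures an improvement guaranteed at every $\Sigma$. Other estimators may do better at particular parameter values, and we make no claim of admissibility. We also do not determine whether the factor $\theta$ can be removed at fixed sample sizes. ■

## 5 Evaluation of the constant

### 5.1 Main result and consequences

By (1.4), it is enough to consider one matrix.

**Theorem 5.1** *For every $p\ge1$, we have $K_p\ge2p^2+4p$ and*
$$2p\le K_p-2p^2-\frac4{\pi^2}\,p\log p\le7p.$$
*The last two inequalities are equivalent to*
$$\frac p4\le\alpha_p-\frac{p^2}4-\frac{p\log p}{\pi^2}\le\frac{3p}2.$$

Combining this with Corollary 4.1 (3) gives a statement about all estimators.

**Corollary 5.1** *Let $k=1$ and $p\to\infty$. If $n/p\to\infty$, then $C^*\sim4p^4$, and the closed-form estimator $\delta^{G,K^0}$ attains this leading term. If $n\ge p^2$, then*
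$$\sqrt{C^*}=2p^2+\frac4{\pi^2}\,p\log p+O(p).$$

There is also a probabilistic consequence. Consider a cone whose spherical section is regular for the Dirichlet problem, with associated harmonic function $h$ of degree $\alpha$. Brownian motion started at $x$ remains in the cone until time $t$ with probability asymptotic to a positive constant times $h(x)t^{-\alpha/2}$ as $t\to\infty$ (DeBlassie, 1987; Bañuelos and Smits, 1997).

**Corollary 5.2** *Brownian motion on the real symmetric $p\times p$ matrices with the trace inner product, started at $A\in\mathcal C_p$, stays positive definite until time $t$ with probability asymptotic to $c_ph_p(A)t^{-\gamma_p}$ as $t\to\infty$, where $c_p>0$ and*
$$\gamma_p=\frac{\alpha_p}2=\frac{p^2}8+\frac{p\log p}{2\pi^2}+O(p).$$

**Remark 5.1** This probability cannot decrease when a nonnegative definite matrix is added to $A$. Hence $\mathcal Dh_p$ is nonnegative definite, and $\delta^{H,c}$ with $c>0$ is a shrinkage followed by an enlargement, as in Theorem 6.1 of TK. By Theorem 3.1 with $c=0$, the shrinkage alone gains nothing. For $p_0\ge3$ it nevertheless more than doubles the permissible enlargement constant. ■

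### 5.2 Proofs

Throughout this subsection $k=1$. For $\nu=2,4$, let $E_\nu$ denote expectation under the density on $(0,\infty)^p$ proportional to
$$\prod_a\ell_a^\nu e^{-\ell_a^2}\prod_{a<b}|\ell_a^2-\ell_b^2|.\tag{5.1}$$
Under $E_\nu$, the numbers $2\ell_a^2$ are the unordered eigenvalues of a $\mathcal W_p(I,p+\nu)$ matrix. We identify an invariant function $v$ with a symmetric function of the eigenvalues, so that $\|\mathcal Dv\|^2=\sum_a(\partial_av)^2$. Put
$$\mu=\frac{K_p}2-p(p+2),\qquad T=\sum_a\ell_a^{-2},\qquad Q=\sum_{a,b}(\ell_a+\ell_b)^{-2}=2P+\frac T4.$$

We first express $\mu$ through a variational problem involving $Q$. We then compare $Q$ with the integral of a squared resolvent, which can be controlled by integration by parts.

**Lemma 5.1** *We have*
$$\mu=\inf_vE_2\big[\|\mathcal Dv\|^2+\tfrac12Pv^2\big],\tag{5.2}$$
*where $v$ ranges over invariant Lipschitz functions with compact support in $\mathcal C_p$ and $E_2[v^2]=1$. Moreover,*
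$$0\le\mu\le E_4[T]+\tfrac14E_4[Q].\tag{5.3}$$

**Proof.** Let $\Psi=h_pe^{-\|S\|^2/2}$ and $\Psi_0=g_pe^{-\|S\|^2/2}$. Homogeneity and Lemma 3.1 give
$$\frac{\Delta\Psi}\Psi=\|S\|^2-\frac{K_p}2,\qquad\frac{\Delta\Psi_0}{\Psi_0}=\|S\|^2-p(p+2)-\frac P2.$$
Apply (2.1) to $u=v\Psi_0$, once with $f=\Psi$ and once with $f=\Psi_0$. Subtraction gives
$$\int\big(\|\mathcal Dv\|^2+\tfrac12Pv^2\big)\Psi_0^2=\mu\int u^2+\int\|\mathcal Du-u\mathcal D\log\Psi\|^2.$$
The last integral is nonnegative. For $u=(\Psi-t)_+$ it equals $\int_{\Psi>t}(t/\Psi)^2\|\mathcal D\Psi\|^2$, which tends to zero as $t\downarrow0$.

The Jacobian of the eigenvalue decomposition is proportional to $\prod_{a<b}|\ell_a-\ell_b|$. Hence $\Psi_0^2\,dS$ induces (5.1) with $\nu=2$, and (5.2) follows.

For (5.3), use $v=(|S|-t/\Psi_0)_+$, suitably normalized, and let $t\downarrow0$. Dominated convergence applies because $t\|\mathcal D\log\Psi_0\|\le|S|\,\|\mathcal D\Psi_0\|$ on the support of $v$. The limit $v=|S|$ satisfies $\|\mathcal Dv\|^2=Tv^2$, and weighting by $v^2$ changes $E_2$ into $E_4$. Finally, $P/2\le Q/4$. ■

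For $\eta>0$ define
$$t_a=\frac{\eta^2}{\ell_a^2+\eta^2},\qquad\psi_a=\frac{\ell_a}{\ell_a^2+\eta^2},\qquad N=\frac1\eta\sum_at_a,\qquad M=\frac1{\eta^2}\sum_at_a^2.$$
A dot denotes the derivative $\eta\,\partial/\partial\eta$.

**Lemma 5.2** *For all positive $\ell_1,\dots,\ell_p$,*
$$0\le Q-\frac4{\pi^2}\int_0^\infty N^2\frac{d\eta}\eta\le\frac13\int_0^\infty\dot N^2\frac{d\eta}\eta.$$

**Proof.** With $s=\log\eta$,
$$N=\sum_a\frac1{2\ell_a\cosh(s-\log\ell_a)},\qquad Q=\sum_{a,b}\frac1{4\ell_a\ell_b\cosh^2\{(\log\ell_a-\log\ell_b)/2\}}.$$
Put $z=\pi\xi/2$. The Fourier transforms of $1/(2\cosh s)$ and $1/\{4\cosh^2(s/2)\}$ at $\xi$ are $\pi/(2\cosh z)$ and $2z/\sinh2z$, respectively. Thus, with $Z(\xi)=\sum_a\ell_a^{-1+\mathrm i\xi}$, the transform of $N$ in $s$ is $\widehat N=\pi Z/(2\cosh z)$, and
$$Q=\frac1{2\pi}\int_{\mathbb R}\frac{2z}{\sinh2z}|Z|^2d\xi=\frac4{\pi^2}\cdot\frac1{2\pi}\int_{\mathbb R}z\coth z\,|\widehat N|^2d\xi.$$
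The assertion follows from $1\le z\coth z\le1+z^2/3$ and Plancherel's theorem. ■

The next lemma is a loop equation of the kind used in random matrix theory by Johansson (1998).

**Lemma 5.3** *Let $\omega=2\eta+(\nu-1)/\eta$. For bounded Lipschitz $F$,*
$$E_\nu[(N^2+\omega N+M-2p)F]=-E_\nu\Big[\sum_a\psi_a\partial_aF\Big].\tag{5.4}$$
*If $F$ also has compact support in $(0,\infty)^p$, then*
$$E_2[(T-2p)F]=-E_2\Big[\sum_a\ell_a^{-1}\partial_aF\Big].\tag{5.5}$$

**Proof.** The density $w$ in (5.1) is locally Lipschitz, vanishes when a coordinate is zero, and has Gaussian decay. Hence $\sum_a\partial_a(\psi_aFw)$ integrates to zero. Almost everywhere,
$$\frac1w\sum_a\partial_a(\psi_aw)=\sum_a\partial_a\psi_a+\nu\sum_a\frac{\psi_a}{\ell_a}-2\sum_a\ell_a\psi_a+2\sum_{a<b}\frac{\ell_a\psi_a-\ell_b\psi_b}{\ell_a^2-\ell_b^2}.$$
The four terms equal $2M-N/\eta$, $\nu N/\eta$, $2\eta N-2p$ and $N^2-M$. This proves (5.4). With $\psi_a$ replaced by $1/\ell_a$ and $\nu=2$, they equal $-T$, $2T$, $-2p$ and $0$. This proves (5.5). ■

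**Lemma 5.4** *For every $\eta>0$, we have $E_4[N^2]\le2p$ and $E_4[\dot N^2]\le\eta^2+9\eta^{-2}$.*

**Proof.** The first bound follows from (5.4) with $F=1$. For the second, differentiate (5.4) in $\log\eta$ with $F$ held fixed:
$$E_4[\{(2N+\omega)\dot N+\dot\omega N+\dot M\}F]=-E_4\Big[\sum_a\dot\psi_a\partial_aF\Big].\tag{5.6}$$
Here $\dot t_a=2t_a(1-t_a)$, so that
$$\dot N=\frac1\eta\sum_at_a(1-2t_a),\qquad\dot M=\frac2{\eta^2}\sum_at_a^2(1-2t_a),\qquad\dot\omega=2\eta-\frac3\eta.$$
In particular, $|\dot N|\le N$ and $|\dot M|\le2N/\eta$.

At the given $\eta$, choose the bounded Lipschitz function
$$F=\frac{\dot N}N=1-2\,\frac{\sum_at_a^2}{\sum_at_a}.$$
We have
$$\dot\psi_a=\partial_at_a,\qquad(\partial_at_a)^2=\frac{4t_a^3(1-t_a)}{\eta^2},\qquad-\frac{\partial F}{\partial t_a}\le\frac{4t_a}{\sum_bt_b}.$$
The right side of (5.6) is therefore at most $16\eta^{-2}\max_{0\le t\le1}t^3(1-t)<2\eta^{-2}$.

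Let $A=\dot\omega+\dot M/N$. Then $-5/\eta\le A\le2\eta$, and the left side of (5.6) satisfies
$$E_4[(2+\omega/N)\dot N^2+A\dot N]\ge E_4[\dot N^2-A^2/4]\ge E_4[\dot N^2]-\eta^2-\frac{25}{4\eta^2}.$$
The two estimates give the second bound. ■

**Proof of Theorem 5.1.** We have $K_p=2p^2+4p+2\mu$ and $\mu\ge0$. It therefore remains to prove
$$-p\le\mu-\frac2{\pi^2}\,p\log p\le\frac32p.\tag{5.7}$$
Let $\mathcal I=[p^{-1/2},p^{1/2}]$, so that $\int_{\mathcal I}d\eta/\eta=\log p$.

*Upper bound.* Under $E_4$, $T$ is distributed as $2\operatorname{tr}W^{-1}$ with $W\sim\mathcal W_p(I,p+4)$. Each diagonal entry of $W^{-1}$ is distributed as $1/\chi_5^2$, whose first and second moments are both $1/3$. Hence
$$E_4[T]=2p/3,\qquad E_4[T^2]\le4p^2/3.$$
Since $|\dot N|\le N\le\min(\eta T,p/\eta)$,
$$\int_{\mathcal I^c}E_4[\dot N^2]\frac{d\eta}\eta\le\int_{\mathcal I^c}E_4[N^2]\frac{d\eta}\eta\le\frac{2p}3+\frac p2=\frac{7p}6.$$
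By Lemma 5.4, the integrals of $E_4[N^2]$ and $E_4[\dot N^2]$ over $\mathcal I$ are at most $2p\log p$ and $5p$, respectively. Now (5.3) and Lemma 5.2 give
$$\mu\le\frac{2p}3+\frac1{\pi^2}\Big(2p\log p+\frac{7p}6\Big)+\frac1{12}\Big(5p+\frac{7p}6\Big)\le\frac2{\pi^2}\,p\log p+\frac32p.$$

*Lower bound.* Let $v$ be any function allowed in (5.2), and put $\mathcal E=E_2\|\mathcal Dv\|^2$. Use (5.4) with $\nu=2$ and $F=v^2$. For $0<\varepsilon\le1$,
$$2v\sum_a\psi_a\partial_av\le\varepsilon\|\mathcal Dv\|^2+\frac{v^2}\varepsilon\sum_a\psi_a^2,\qquad M+\sum_a\psi_a^2=\frac N\eta.$$
It follows that
$$2p\le E_2[N^2v^2]+B\,E_2[Nv^2]+\varepsilon\mathcal E,\qquad B=2\eta+\frac{1+1/\varepsilon}\eta.$$
If $E_2[N^2v^2]\le2p$, then $E_2[Nv^2]\le\sqrt{2p}$, and hence
$$E_2[N^2v^2]\ge2p-B\sqrt{2p}-\varepsilon\mathcal E.$$
This inequality holds trivially if $E_2[N^2v^2]>2p$.

For $\eta\in\mathcal I$ take $\varepsilon=(\eta\sqrt p)^{-1/2}\le1$. Then $\int_{\mathcal I}\varepsilon\,d\eta/\eta\le2$ and $\int_{\mathcal I}B\,d\eta/\eta\le5\sqrt p$. By Lemma 5.2,
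$$\frac14E_2[Qv^2]\ge\frac1{\pi^2}\big(2p\log p-5\sqrt2\,p-2\mathcal E\big).$$

Next, (5.5) with $F=v^2$ gives $E_2[Tv^2]-2p\le\frac12E_2[Tv^2]+2\mathcal E$, that is,
$$E_2[Tv^2]\le4p+4\mathcal E.$$
Since $P/2=Q/4-T/16$, we conclude that
$$\mathcal E+\frac12E_2[Pv^2]\ge\frac2{\pi^2}\,p\log p-\Big(\frac{5\sqrt2}{\pi^2}+\frac14\Big)p+\Big(\frac34-\frac2{\pi^2}\Big)\mathcal E\ge\frac2{\pi^2}\,p\log p-p.$$
Taking the infimum over $v$ completes the proof of (5.7). ■
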